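# A Short Martingale Proof of Asymptotic Normality in Multivariate Errors-in-Variables Regression for Mixing Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Masry proved that the deconvolution estimator of a multivariate regression function is asymptotically normal for strongly mixing and ρ-mixing data. We give a short proof that handles their ordinary smooth and super smooth errors by one argument. The hidden process is revealed at the outset and the measurement errors are revealed one at a time. This gives a martingale and a negligible remainder, so no blocks are needed. We assume a moment of order ν > 2, a summable mixing rate, and weakened forms of their conditions on the kernel, the errors, the bandwidth and the observed process. Their conditions linking the bandwidth to the mixing rate are dropped. As in the original proof, the regression limits are taken at points where the design density is positive and the kernel bias vanishes. In the super smooth case a local variance factor must also be positive.

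*Key words and phrases.* Deconvolution, errors-in-variables, martingale central limit theorem, mixing, nonparametric regression.

## 1 Introduction

Errors-in-variables regression asks how a response depends on a covariate that is seen only through noise. Let $(X_j^\circ,Y_j)_{j\in\mathbb Z}$ be a strictly stationary process, which we call the *hidden process*. Let the errors $\varepsilon_j$ be i.i.d. and independent of it, with density $h$ and characteristic function $\phi_\varepsilon$. From the observations $X_j=X_j^\circ+\varepsilon_j$ and $Y_j$, $1\le j\le n$, one estimates
$$m(x)=E\big(\psi(Y_p)\mid X_1^\circ=x_1,\dots,X_p^\circ=x_p\big),\qquad x\in\mathbb R^p .$$
Here $\psi$ is a given measurable function with $E|\psi(Y_p)|<\infty$, and $(X_1^\circ,\dots,X_p^\circ)$ has a density $f^\circ$.

The deconvolution estimator of $m$ is due to Fan and Truong (1993) for independent data. Fan and Masry (1992), cited below as FM, proved its asymptotic normality under mixing; see also Masry (1993) for densities. FM estimate covariances over three ranges of lags and then use big and small blocks. They do this separately for ordinary smooth and super smooth errors.

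Proofs without blocks are known in related settings. For univariate densities with ordinary smooth errors, El Ghini and El Machkouri (2012) use Lindeberg's method, and Kulik (2008) treats linear processes by a martingale decomposition of the kind in Wu and Mielniczuk (2002). Kulik conditions on the past of the process and needs an $L_1$ bound on the kernel, which he notes is unavailable for super smooth errors. Honda (2010) studies regression for linear processes. The closest source of our method is van Es, Spreij and van Zanten (2005, Theorem 4.2), who bound the variance of a deconvolution estimator by conditioning on the whole hidden process.

We combine that conditioning with a martingale decomposition, in a filtration that contains the whole hidden process from the start. Under the conditions stated below, this proves the three limit theorems of FM, with the following simplifications.

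- One lemma gives the normal limit for both kinds of error, both kinds of mixing, and bounded or unbounded $\psi$.
- Mixing enters only through one elementary variance bound. Conditions 2.3, 3.3A and 3.3B of FM, which tie the mixing rate to the bandwidth, are not needed.
- No $L_1$ bound on the deconvolution kernel and no bound on joint densities at distant lags is used.

We now define the estimator. Let $K$ be a bounded even probability density with $K(u)=O(|u|^{-1-\delta})$ for some $\delta>0$, and let $\phi_K$ be its Fourier transform. As in FM, we assume throughout that $\phi_\varepsilon$ has no zeros and that
$$\lambda(t)=\phi_K(bt)/\phi_\varepsilon(t)\ \text{ belongs to } L_1\cap L_\infty \text{ for every } b>0. \tag{1.1}$$
Let $b=b_n\to0$; dependence on $n$ is usually suppressed. The scaled deconvolution kernel is the real function
$$L(u)=\frac1{2\pi}\int e^{-itu}\lambda(t)\,dt .$$
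Taking the continuous version of $K$, Fubini's theorem gives
$$E\,L(z-\varepsilon_1)=K_b(z):=b^{-1}K(z/b). \tag{1.2}$$
Fix $x$ and put
$$N=n-p+1,\qquad \Lambda_j=\prod_{k=1}^pL(x_k-X_{j+k}),\qquad U_j=\psi(Y_{j+p})-m(x).$$
Sums and maxima over $j$ run from $0$ to $N-1$. Define
$$\hat f_n=\frac1N\sum_j\Lambda_j,\qquad \hat R_n=\frac1N\sum_j\psi(Y_{j+p})\Lambda_j,\qquad \hat m_n=\hat R_n/\hat f_n,$$
$$B_n=\frac{E\hat R_n}{E\hat f_n}-m(x),\qquad Q_n=\frac1N\sum_j\big(U_j\Lambda_j-EU_j\Lambda_j\big).$$
These are the estimator, the centring and the statistic $\tilde Q_n$ of FM, and they satisfy
$$\hat m_n-m(x)-B_n=\frac{Q_n-B_n(\hat f_n-E\hat f_n)}{\hat f_n}. \tag{1.3}$$

Let $f$ be the density of $(X_1,\dots,X_p)$ and set
$$F(u)=E\big(U_0^2\mid (X_1,\dots,X_p)=u\big)\,f(u).$$
Thus $F(x)=V(x;p)f(x;p)$ in the notation of FM. If $\phi_\varepsilon$ is integrable, then $h$ is bounded and continuous, and we use the continuous version
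$$F(u)=E\Big[U_0^2\prod_{k=1}^ph(u_k-X_k^\circ)\Big]. \tag{1.4}$$

Call $x$ *regular* if
$$f^\circ(x)>0,\qquad E\hat f_n\to f^\circ(x),\qquad E\hat R_n\to m(x)f^\circ(x).$$
In that case $B_n\to0$. By (1.2), regularity concerns only the bias of the ordinary kernel $K$. FM do not repeat it in their theorems, but their proofs use it through their Proposition 1.1(a) and formula (1.14). Some such requirement is unavoidable: the left side of (1.3) does not depend on the value assigned to $m$ at the single point $x$, whereas $F(x)$ does.

**Proposition 1.1.**

a) *Almost every $x$ with $f^\circ(x)>0$ is regular.*

b) *A point $x$ with $f^\circ(x)>0$ is regular if $f^\circ$ and $mf^\circ$ are continuous at $x$, and either both are bounded or $p<1+\delta$.*

Section 2 proves the general limit lemma and applies it to ordinary smooth errors, for which $\phi_\varepsilon$ decays polynomially. Section 3 applies it to super smooth errors, for which the decay is exponential. The Appendix proves one Fourier estimate and the standard Proposition 1.1. The letters $c$ and $C$ denote positive constants independent of $n$.

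## 2 The normal limit for ordinary smooth errors

### 2.1 Preliminaries

Consider the σ-fields generated by the hidden process up to time $0$ and from time $l$ on. Let $\alpha(l)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over events in these two σ-fields, and let $\rho(l)$ be their maximal correlation.

**Condition 2.1.** For some $\nu>2$, $E|\psi(Y_p)|^\nu<\infty$, and either $\sum_l\rho(l)<\infty$ or $\sum_l\alpha(l)^{1-2/\nu}<\infty$.

If $S$ and $T$ are measurable with respect to the two σ-fields, then
$$|\operatorname{cov}(S,T)|\le\omega(l)\|S\|_\nu\|T\|_\nu,\qquad \omega(l)=\min\{\rho(l),\,8\alpha(l)^{1-2/\nu}\}. \tag{2.1}$$
This follows from the definition of $\rho$ and from Davydov's inequality (Hall and Heyde, 1980, Corollary A.2). Under Condition 2.1, $\omega$ is summable. The other limit tool we quote is the martingale central limit theorem.

**Lemma 2.1** (McLeish, 1974; Hall and Heyde, 1980, Theorem 3.2). *For each $n$, let $(M_{n,j})_j$ be finitely many square integrable martingale differences for a fixed filtration. Suppose that $E\max_jM_{n,j}^2\to0$ and that $\sum_jM_{n,j}^2$ tends in probability to a constant $\theta^2\ge0$. Then $\sum_jM_{n,j}\xrightarrow{\mathcal L}N(0,\theta^2)$.*

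Let $\mathcal A$ be the σ-field of the whole hidden process. The next lemma is the variance decomposition of van Es, Spreij and van Zanten (2005).

**Lemma 2.2.** *Assume Condition 2.1, and let $\zeta_j=\Phi(X^\circ_{j+1},\dots,X^\circ_{j+p},Y_{j+p},\varepsilon_{j+1},\dots,\varepsilon_{j+p})$ be square integrable. Then, with $C$ independent of $\Phi$,*
$$\operatorname{var}\Big(\sum_j\zeta_j\Big)\le CN\Big(E\zeta_0^2+\|E(\zeta_0\mid\mathcal A)\|_\nu^2\Big).$$

**Proof.** Given $\mathcal A$, the variables $\zeta_j$ and $\zeta_{j+l}$ are independent for $l\ge p$. Hence
$$E\operatorname{var}\Big(\sum_j\zeta_j\,\Big|\,\mathcal A\Big)\le(2p-1)N\,E\zeta_0^2 .$$
The sequence $E(\zeta_j\mid\mathcal A)$ is stationary, and its $j$th term depends only on the hidden process at times $j+1,\dots,j+p$. By (2.1),
$$\operatorname{var}\Big(\sum_jE(\zeta_j\mid\mathcal A)\Big)\le N\Big(2p-1+2\sum_{l\ge1}\omega(l)\Big)\|E(\zeta_0\mid\mathcal A)\|_\nu^2 .$$
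Add the two bounds. □

The following lemma is the core of the paper. The number $\kappa$ measures the variance contributed by one factor $L$. By (1.2), averaging out one error replaces that factor by $K_b$, which is much smaller than $\sqrt\kappa$.

**Lemma 2.3.** *Assume Condition 2.1. Let $\kappa=\kappa_n>0$, and put $g=L/\sqrt\kappa$, $G_j=\Lambda_j/\kappa^{p/2}$ and $\xi_j=U_jG_j$. Suppose that*

a) *$nb^p\to\infty$, $\ b^2\kappa\to\infty$, and $\sup g^2=O(1/b)$;*

b) *$\sup_zE\,g^2(z-\varepsilon_1)=o(n^{1/(2p)})$;*

c) *$E\big[(1+|U_0|^\nu)\prod_{k=1}^qg^2(x_k-X_k)\big]=O(1)$ for $q=p-1$ and $q=p$;*

d) *$E\xi_0^2\to\theta^2$.*

*Then $E\xi_0\to0$ and*
$$(n/\kappa^p)^{1/2}Q_n\xrightarrow{\mathcal L}N(0,\theta^2). \tag{2.2}$$
*If also $x$ is regular and $\kappa^p=o(n)$, then*
$$(n/\kappa^p)^{1/2}\big(\hat m_n-m(x)-B_n\big)\xrightarrow{\mathcal L}N\big(0,\theta^2/f^\circ(x)^2\big). \tag{2.3}$$

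**Proof.** *Step 1: reduction to a martingale.* Let $\mathcal G_j$ be generated by $\mathcal A$ and the errors $\varepsilon_l$ with $l\le j+p$. Then $\xi_j$ is $\mathcal G_j$-measurable, and (1.2) gives
$$\eta_j:=E(\xi_j\mid\mathcal G_{j-1})=U_j\,\frac{K_b(x_p-X^\circ_{j+p})}{\sqrt\kappa}\prod_{k=1}^{p-1}g(x_k-X_{j+k}).$$
By a), $e_n:=\sup K_b/\sqrt\kappa\to0$. By c) with $q=p-1$, and by (1.2) again,
$$E\eta_0^2=O(e_n^2),\qquad |E(\eta_0\mid\mathcal A)|\le e_n^p|U_0|. \tag{2.4}$$
So $E\xi_0=E\eta_0\to0$, and Lemma 2.2 gives $\operatorname{var}(\sum_j\eta_j)=o(N)$. The variables $\Delta_j=\xi_j-\eta_j$ are martingale differences, and
$$N^{-1/2}\sum_j(\xi_j-E\xi_j)=N^{-1/2}\sum_j\Delta_j+o_P(1). \tag{2.5}$$

*Step 2: the squares.* Fix $M>0$ and let $\zeta_j=\xi_j^2\,1\{|U_j|\le M\}$. By a) and b),
$$0\le\zeta_j\le CM^2b^{-p}=o(n),\qquad E(\zeta_0\mid\mathcal A)\le M^2\big(\sup_zEg^2(z-\varepsilon_1)\big)^p=o(\sqrt n).$$
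The first bound and d) give $E\zeta_0^2=o(n)$. Hence $\operatorname{var}(N^{-1}\sum_j\zeta_j)\to0$ by Lemma 2.2, and also $N^{-1}\max_j\zeta_j\to0$ uniformly. By c), the discarded part satisfies
$$E|\xi_0^2-\zeta_0|\le M^{2-\nu}E\big(|U_0|^\nu G_0^2\big)\le CM^{2-\nu}.$$
Letting $n\to\infty$ and then $M\to\infty$, we obtain
$$N^{-1}\sum_j\xi_j^2\to\theta^2,\qquad N^{-1}\max_j\xi_j^2\to0\qquad\text{in }L_1. \tag{2.6}$$
By (2.4),
$$E\,N^{-1}\sum_j|\Delta_j^2-\xi_j^2|\le\|\eta_0\|_2\big(\|\eta_0\|_2+2\|\xi_0\|_2\big)\to0,$$
so (2.6) also holds with $\Delta_j$ in place of $\xi_j$. Lemma 2.1 and (2.5) now give (2.2).

*Step 3: the denominator.* We have $EG_0^2=O(1)$ by c), and $|E(G_0\mid\mathcal A)|\le e_n^p$. Lemma 2.2 gives $\operatorname{var}\hat f_n=O(\kappa^p/n)$. If $x$ is regular and $\kappa^p=o(n)$, then $\hat f_n\to f^\circ(x)$ in probability and
$$B_n(\hat f_n-E\hat f_n)=o_P\big((\kappa^p/n)^{1/2}\big).$$
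Thus (2.3) follows from (1.3) and (2.2). □

### 2.2 Main results

**Condition 2.2.**

i) $t^\beta\phi_\varepsilon(t)\to B$ as $t\to+\infty$, for some $\beta>1/2$ and some complex $B\ne0$.

ii) $E(|\psi(Y_p)|^\nu\mid X_1,\dots,X_p)$ is bounded, with $\nu$ as in Condition 2.1.

iii) The density of $(X_1,\dots,X_p)$ is bounded, and so is that of $(X_1,\dots,X_{p-1})$ if $p>1$.

iv) $F$ is continuous at $x$. By (1.4), this is automatic when $\beta>1$.

Put
$$D=\frac1{2\pi|B|^2}\int|t|^{2\beta}|\phi_K(t)|^2\,dt .$$

**Theorem 2.1.** *Assume Conditions 2.1 and 2.2, and let $nb^{(2\beta+1)p}\to\infty$. If $x$ is regular, then*
$$\big(nb^{(2\beta+1)p}\big)^{1/2}\big(\hat m_n-m(x)-B_n\big)\xrightarrow{\mathcal L}N\Big(0,\frac{D^pF(x)}{f^\circ(x)^2}\Big).$$

**Corollary 2.1.** *Suppose in addition that $f^\circ$ and $mf^\circ$ have bounded continuous second derivatives, that $\int u^2K(u)\,du<\infty$, and that $nb^{4+(2\beta+1)p}\to0$. Then $B_n$ may be omitted.*

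Indeed, since $K$ is even, (1.2) and Taylor's formula give $B_n=O(b^2)$.

**Proof of Theorem 2.1.** We apply Lemma 2.3 with $\kappa=b^{-(2\beta+1)}$. Then $g(u)=b^{-1/2}w_b(u/b)$, where $w_b$ has Fourier transform
$$b^\beta\phi_K(t)/\phi_\varepsilon(t/b).$$
Since $\phi_\varepsilon$ is continuous and has no zeros, i) gives $|\phi_\varepsilon(t)|\asymp(1+|t|)^{-\beta}$. For $b\le1$, the transform is therefore dominated by $C(1+|t|)^\beta|\phi_K(t)|$. This function lies in $L_1\cap L_2$, by (1.1) with $b=1$. The transform also converges for $t\ne0$, to a limit of modulus $|t|^\beta|\phi_K(t)|/|B|$. Fourier inversion, dominated convergence and Plancherel's theorem give
$$\sup|w_b|\le C,\qquad w_b\to w\ \text{ in }L_2,\qquad\int w^2=D. \tag{2.7}$$

Thus $g^2\le C/b$. Because $\beta>1/2$, we have $b^2\kappa\to\infty$ and $nb^{2p}\to\infty$, that is, $1/b=o(n^{1/(2p)})$. This proves a) and b). By ii) and iii), the expectation in c) is at most $C(\int g^2)^q=C(\int w_b^2)^q=O(1)$. Finally,
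$$E\xi_0^2=\int\prod_{k=1}^pw_b^2(u_k)\,F(x-bu)\,du\longrightarrow D^pF(x).$$
Here the product converges in $L_1(\mathbb R^p)$ by (2.7), while $F$ is bounded by ii) and iii) and continuous at $x$. So d) holds. The bandwidth assumption says that $\kappa^p=o(n)$, and (2.3) is the assertion. □

**Remark 2.1.** This is Theorem 2.1 of FM under weaker assumptions. Our Conditions 2.1 and 2.2 i)–iii) follow from their Conditions 2.1 i), ii) and 2.2 i), ii), iv), v). FM take $\beta\ge1$, so our Condition 2.2 iv) matters only when $\beta=1$. It is then the continuity of $Vf$ that their Lemma 2.3 requires, with the centre $m(x)$ held fixed as in their variance computation. We do not use their differentiability assumptions or their Conditions 2.1 iii), 2.1 iv), 2.2 iii) and 2.3.

## 3 The normal limit for super smooth errors

The normalization is now $\sigma_0^2(n)=\operatorname{var}(U_0\Lambda_0)$. Lemma 2.3 does not require its exact asymptotics, which van Es and Uh (2005) found for densities under sharper tail assumptions. It is enough to bound $\sigma_0^2(n)$ above and below by multiples of one quantity.

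### 3.1 Preliminaries

**Condition 3.1.**

i) $-\log|\phi_\varepsilon(t)|\sim at^\beta$ as $t\to+\infty$, for some $a,\beta>0$.

ii) $\phi_\varepsilon(t)/|\phi_\varepsilon(t)|$ has a limit as $t\to+\infty$.

iii) For some $0<d_0<d$, $\phi_K$ vanishes outside $(-d,d)$ and is positive on $(d_0,d)$.

iv) $F(x)>0$.

Parts i)–iii) follow from Condition 3.1 of FM. For ii), they assume that one of $\operatorname{Re}\phi_\varepsilon$ and $\operatorname{Im}\phi_\varepsilon$ is negligible relative to the other. The continuous function $\phi_\varepsilon/|\phi_\varepsilon|$ then tends to one of $\pm1,\pm i$.

Part iv) is not printed in FM, but their proof needs it: the constant in the lower bound of their Lemma 3.2 is a multiple of $F(x)$. If $h>0$ almost everywhere, then by (1.4) part iv) fails only when $U_0=0$ almost surely. In that case $\sigma_0(n)=0$ and there is nothing to normalize. This covers every $\beta\ge1$, since $h$ is then real analytic. Neither their argument nor ours treats a point with $F(x)=0$.

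Put
$$A=\int|\lambda(t)|\,dt,\qquad J=\iint\frac{|\lambda(s)\lambda(t)|}{1+(s-t)^2}\,ds\,dt .$$

**Lemma 3.1.** *Under Condition 3.1 i)–iii), as $b\to0$:*

a) *$b^\beta\log A\to ad^\beta$;*

b) *$cbA^2\le J\le A^2$;*

c) *$\sup_zE\,L^2(z-\varepsilon_1)\le CJ$;*

d) *for each $r>0$ there is $c_r>0$ such that $\int_{-r}^rL^2\ge c_rJ$ for all small $b$.*

The proof is in the Appendix.

### 3.2 Main results

**Theorem 3.1.** *Assume Conditions 2.1 and 3.1, and let $nb^p\to\infty$. Then $\sigma_0^2(n)\asymp J^p$ and*
$$\sqrt n\,Q_n/\sigma_0(n)\xrightarrow{\mathcal L}N(0,1).$$

**Proof.** Take $\kappa=(EU_0^2\Lambda_0^2)^{1/p}$, so that Lemma 2.3 d) holds with $\theta=1$. Conditioning on $\mathcal A$ and using Lemma 3.1 c) gives $\kappa^p\le(CJ)^pEU_0^2$. Choose $r>0$ so that $F\ge F(x)/2$ on $x+[-r,r]^p$. By Lemma 3.1 d),
$$\kappa^p=\int\prod_{k=1}^pL^2(x_k-u_k)\,F(u)\,du\ge\tfrac12F(x)(c_rJ)^p .$$
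Hence $\kappa\asymp J$.

Since $|L|\le A$, Lemma 3.1 a) and b) give
$$\sup g^2\le CA^2/J=O(1/b),\qquad b^2\kappa\ge cb^3A^2\to\infty .$$
This verifies Lemma 2.3 a). Lemma 3.1 c) gives $\sup_zEg^2(z-\varepsilon_1)=O(1)$. That verifies Lemma 2.3 b) and, after conditioning on $\mathcal A$, also Lemma 2.3 c). So (2.2) holds, and
$$\sigma_0^2(n)=\kappa^p\big(1-(E\xi_0)^2\big)\sim\kappa^p. \qquad □$$

**Theorem 3.2.** *Assume Conditions 2.1 and 3.1, and let $b\to0$ with $b\ge\gamma d\,(2ap/\log n)^{1/\beta}$ for some $\gamma>1$. If $x$ is regular, then*
$$\sqrt n\,\frac{\hat m_n-m(x)-B_n}{\sigma_0(n)}\xrightarrow{\mathcal L}N\Big(0,\frac1{f^\circ(x)^2}\Big).$$

**Proof.** The bandwidth satisfies $nb^p\to\infty$, so the preceding proof applies. By Lemma 3.1 a) and b),
$$\kappa^p\le CA^{2p}=\exp\{(2ap+o(1))(d/b)^\beta\}\le n^{\gamma^{-\beta}+o(1)}=o(n).$$
Now use (2.3). □

**Remark 3.1.** Condition 3.2 of FM implies our Condition 2.1, and each of their Conditions 3.3A and 3.3B implies $nb^p\to\infty$. With the provisos on $x$ explained above, Theorem 3.1 therefore contains both parts of their Theorem 3.1, and Theorem 3.2 contains their Theorem 3.2.

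## Appendix: Proofs of Lemma 3.1 and Proposition 1.1

**Proof of Lemma 3.1.** a) Let $A(v)=\int_{|t|\le v/b}|\lambda(t)|\,dt$, so that $A=A(d)$. Since $|\phi_K|\le1$, Condition 3.1 i) gives
$$A(v)\le\exp\{(a+o(1))(v/b)^\beta\}.$$
For $d_0<v<v'<d$, the function $\phi_K$ has a positive minimum on $[v,v']$. Integrating over $[v/b,v'/b]$ gives
$$A\ge\exp\{(a-o(1))(v/b)^\beta\}.$$
Letting $v\uparrow d$ proves a). The two bounds also show that
$$A(d_0)=O(b^2A). \tag{A.1}$$

b) The upper bound is clear. Split $[-d/b,d/b]$ into $O(1/b)$ intervals $I$ of length at most $1$. By the Cauchy–Schwarz inequality,
$$J\ge\tfrac12\sum_I\Big(\int_I|\lambda|\Big)^2\ge cbA^2 .$$

c) Let $\mu$ be a finite measure and $\hat\mu(t)=\int e^{itu}\mu(du)$. Since $L$ is real, Fubini's theorem gives
$$4\pi^2\int L^2\,d\mu=\iint\lambda(s)\overline{\lambda(t)}\,\hat\mu(t-s)\,ds\,dt. \tag{A.2}$$
Take $\mu$ to be the law of $z-\varepsilon_1$. Then $|\hat\mu(t)|=|\phi_\varepsilon(t)|\le C/(1+t^2)$, which proves c).

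d) We use the positivity argument behind Wiener's theorem on functions with nonnegative Fourier coefficients (see Montgomery, 1994, Chapter 7). Take $\mu(du)=(1-|u|/r)_+^2\,du$. Its transform
$$\hat\mu(t)=4r\,\frac{rt-\sin rt}{(rt)^3}$$
is positive, continuous and of order $t^{-2}$ at infinity. It therefore lies between $c_1/(1+t^2)$ and $c_2/(1+t^2)$, with positive constants depending on $r$.

Let $S$ be the set of pairs $(s,t)$ with both coordinates in $(d_0/b,d/b)$ or both in $(-d/b,-d_0/b)$. By Condition 3.1 ii) and iii), and because $\lambda(-t)=\overline{\lambda(t)}$, for small $b$ we have
$$\operatorname{Re}\big(\lambda(s)\overline{\lambda(t)}\big)\ge\tfrac12|\lambda(s)\lambda(t)|\quad\text{on }S .$$
Let $J'$ be the part of the integral $J$ taken outside $S$. Where its integrand is nonzero, either $\min(|s|,|t|)\le d_0/b$ or $|s-t|\ge2d_0/b$. By (A.1) and b),
$$J'\le2A\,A(d_0)+\Big(\frac b{2d_0}\Big)^2A^2=O(bJ).$$
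Taking real parts in (A.2), we get
$$4\pi^2\int_{-r}^rL^2\ge4\pi^2\int L^2\,d\mu\ge\frac{c_1}2(J-J')-c_2J'\ge\frac{c_1}4J$$
for small $b$. □

**Proof of Proposition 1.1.** Let $P_b(u)=\prod_{k=1}^pK_b(u_k)$. By (1.2), $E\hat f_n=(P_b*f^\circ)(x)$ and $E\hat R_n=(P_b*mf^\circ)(x)$. It suffices to show that $(P_b*H)(x)\to H(x)$ for the two integrable functions $H=f^\circ$ and $H=mf^\circ$.

b) Outside any fixed cube centred at $0$, the mass of $P_b$ tends to zero and its supremum is $O(b^{1+\delta-p})$. Inside a small cube, use the continuity of $H$ at $x$.

a) For $l\in\{0,1,\dots\}^p$, let $|l|=\sum_kl_k$ and $I_l=\prod_k[-2^{l_k},2^{l_k}]$. The decay of $K$ gives
$$P_1\le C\sum_l2^{-\delta|l|}\,1_{I_l}/\operatorname{vol}(I_l).$$
Let $\mathcal M_lH$ be the maximal average of $|H|$ over dilates of $I_l$. The Hardy–Littlewood inequality and a linear change of variables give $\operatorname{vol}\{\mathcal M_lH>y\}\le C\|H\|_1/y$, uniformly in $l$. If $\sup_bP_b*|H|>y$ at a point, then $\mathcal M_lH>cy\,2^{\delta|l|/2}$ there for some $l$. Summing over $l$ gives
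$$\operatorname{vol}\{\sup_bP_b*|H|>y\}\le C\|H\|_1/y .$$
Convergence holds everywhere for continuous compactly supported $H$. These functions are dense in $L_1$, so convergence holds almost everywhere for every integrable $H$. □
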